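# A Short Proof of the Bias and Variance Expansions for Shrinkage Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen, Hero, and Savarese stated that the James-Stein plug-in estimator of directed information has bias $C_1+C_2/n+O(n^{-2})$ and is asymptotically Gaussian. We derive both statements, and the associated mean-squared error expansion, from one scalar inequality and a count of repeated sample indices. The setting is theirs: $n$ i.i.d. realizations, a fixed finite alphabet and sequence length, and a nonrandom shrinkage coefficient $\lambda$. The proof covers every source distribution, every strictly positive target, and every $\lambda\in[0,1]$, with remainders that are uniform in $\lambda$. The originally printed constants contain errors, as we show by an example, so we prove the statements with corrected constants.

**Index Terms**—Asymptotic normality, bias, directed information, entropy estimation, shrinkage.

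## I. INTRODUCTION

A histogram of a pair of feature sequences has many cells, and information measures computed from it can be very noisy. For video retrieval, Chen, Hero, and Savarese [3] reduce this noise by shrinking the histogram toward a target before computing Massey's directed information (DI) [10]. Their main theoretical result, Propositions 1 and 2 of [3], gives the bias and the Gaussian limit of this estimator. They use it to select the shrinkage coefficient $\lambda$ and to compute p-values.

The derivation in [3] expands each entropy about the true distribution $\theta$. For fixed $\lambda>0$, however, the shrunken histogram generally does not converge to $\theta$, so Taylor terms of every order contribute. This leads to a recursion for all binomial moments, the summation of infinite series, and a convergence condition linking $\lambda$ and $\theta$.

We instead measure each shrunken cell frequency relative to its own mean. The resulting relative error is an average of centered i.i.d. variables. It is never below $-1$, and *shrinkage can only reduce its magnitude*. A single cubic approximation of $(1+u)\ln(1+u)$, valid for all $u\ge-1$, then handles every cell, every sample, and every $\lambda$.

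For i.i.d. realizations on a fixed finite space, a positive target, and nonrandom $\lambda\in[0,1]$, we obtain: 1) the bias expansion, with corrected constants and no convergence condition; 2) the Gaussian limit; and 3) the $O(n^{-2})$ remainder for the variance and the mean-squared error (MSE), which [3] uses but which does not follow from a limit in distribution. Appendix A states the results. Appendix B contains the whole proof.

## II. RELATED WORK

The bias and variance of the unshrunk entropy estimator go back to Miller [11], Basharin [2], and Harris [5]. Bâ [1] gives a recent account for mutual information. Cramér [4] and Hurt [7] developed moment expansions for general smooth functions of statistics. Kontoyiannis and Skoularidou [9] established Gaussian and chi-squared limits for the unshrunk DI rate estimator of a Markov chain. Hausser and Strimmer [6] introduced the James-Stein entropy estimator, and Jiao *et al.* [8] bounded the worst-case risk of the related Dirichlet-smoothed estimator.

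The ingredients used here are classical. Combining a Taylor polynomial with low-order moments is the method of [2], [4], [5], and [7]. Splitting an entropy error into a sample mean and a relative entropy is used by Paninski [13] and, for DI, by Molavipour *et al.* [12]. Inequality (11) below is also not new; we recall it from the bias analysis of Wu and Yang [14]. Our contribution is to arrange these ingredients so that shrinkage costs no extra work and all the conclusions follow from one identity. No result of these papers is assumed.

## III. PROBLEM FORMULATION

Let $W=(X^{(M)},Y^{(M)})$ be a pair of sequences of length $M$ over an alphabet of $p$ symbols, where $X^{(m)}=(X_1,\dots,X_m)$. Denote its finite range by $\Omega$ and its distribution by $\theta$, which may have zeros. Let $\hat\theta$ be the empirical distribution of i.i.d. copies $W_1,\dots,W_n$. Given a strictly positive distribution $t$ on $\Omega$ and $\lambda\in[0,1]$, put

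$$\hat q=\lambda t+(1-\lambda)\hat\theta,\qquad q=E\hat q=\lambda t+(1-\lambda)\theta. \tag{1}$$

The propositions of [3] take $t$ uniform. Shrinkage commutes with taking marginals, so sequences of unequal length may be truncated to the shorter one.

By the chain rule, the DI under a distribution $\mu$ on $\Omega$ is

$$\begin{aligned}DI(\mu)&=\sum_{m=1}^M I_\mu(X^{(m)};Y_m\mid Y^{(m-1)})\\&=H_\mu(Y^{(M)})+\sum_{m=1}^M\Big[H_\mu(X^{(m)},Y^{(m-1)})-H_\mu(X^{(m)},Y^{(m)})\Big].\end{aligned}\tag{2}$$

We use natural logarithms and $0\ln0=0$. As in the appendices of [3], entropies are per realization.

Each of the $2M+1$ random vectors in the second line of (2) partitions $\Omega$ into its level sets, which we call *cells*. Writing $\mu_A$ for the probability of a cell $A$, we have

$$DI(\mu)=\sum_A c_A\,\mu_A\ln\mu_A. \tag{3}$$

The sum runs through the cells of each partition in turn. Here $c_A=1$ for the cells of the vectors $(X^{(m)},Y^{(m)})$, and $c_A=-1$ for the others.

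The estimator is $\widehat{DI}^\lambda=DI(\hat q)$. With the constants $C_1$, $C_2$, and $\sigma^2$ of Appendix A, we will prove that, uniformly in $\lambda\in[0,1]$,

$$MSE(\lambda)=E\big(\widehat{DI}^\lambda-DI(\theta)\big)^2=C_1^2+\frac{2C_1C_2+\sigma^2}{n}+O(n^{-2}). \tag{4}$$

## IV. SELECTION OF THE SHRINKAGE COEFFICIENT

An oracle coefficient $\lambda_n^\circ$ is a minimizer over $[0,1]$ of the continuous function $MSE(\lambda)$. It is asserted without proof in [3] that $\lambda_n^\circ\to0$. This needs a hypothesis. If $DI(\theta)=DI(t)$, then $\lambda=1$ gives zero error for every $n$.

The assertion does hold if $C_1(\lambda)=DI(q)-DI(\theta)$ vanishes only at $\lambda=0$. Indeed, (4) is uniform in $\lambda$, the product $C_1C_2$ is bounded, and $\sigma^2\ge0$. Hence

$$C_1(\lambda_n^\circ)^2\le MSE(\lambda_n^\circ)+O(1/n)\le MSE(0)+O(1/n)=O(1/n).$$

Since $C_1$ is continuous, every limit point of $\lambda_n^\circ$ is a zero of $C_1$. Thus $\lambda_n^\circ\to0$.

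## V. COMPARISON WITH EARLIER DERIVATIONS

### A. The Constants

The constants printed in [3] cannot be retained. Take $M=1$, $p\ge2$, $\lambda=1$, and $\theta=t$ uniform. The estimator then equals the true DI for every sample, which forces $C_1=C_2=0$. Yet [3, (14)] gives $C_{b5}=C_{b6}$, and therefore $C_2=C_{b4}<0$. The discrepancy arises because the factor $1-\lambda$ multiplying the sampling error is lost in [3, (25)].

Two other formulas need interpretation. First, the entropy combination in [3, (19)] differs from the DI defined in [3, (1)]. Our proof covers both, by Remark 1 below. Second, the variance is written as $T_2\Sigma_2T_2'/n$, with factors whose stated dimensions do not match. We read them as the gradient and the multinomial covariance required by the delta method invoked there. Remark 2 shows that this reading gives our $\sigma^2/n$.

### B. The Proof

The shortest alternative we know is to apply the general theory of smooth functions of sample means [4], [7], together with the delta method. Our argument shares its basic principle, but needs fewer steps and does not quote a general theorem for the remainder. Table I lists the differences.

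**TABLE I. Ingredients of the three derivations**

| | Derivation in [3] | Smooth-function theory | This paper |
|---|---|---|---|
| Expansion | Infinite series, resummed | Multivariate Taylor formula | One scalar cubic |
| Range of validity | Convergence condition | Local, with distant samples bounded separately | Every sample |
| Moments | All orders, by recursion | Finitely many | Up to order four, by counting |
| Derivatives of DI | Gradient, by cases | Gradient and Hessian | None |
| Gaussian limit | Multivariate delta method | Multivariate delta method | Scalar central limit theorem |

## VI. CONCLUSION

For i.i.d. data on a fixed finite space, the bias, variance, and Gaussian limit of the shrinkage DI estimator follow from one expansion in the relative cell errors. As in [3], the results concern nonrandom $\lambda$. The remainder constants depend on the number of cells and on the smallest positive probability, so we make no claim of accuracy when the alphabet is much larger than the sample.

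## APPENDIX A
## BIAS AND VARIANCE

Assume the setting of Section III, with $\theta$ arbitrary, $t$ strictly positive, and $\lambda\in[0,1]$ nonrandom. Let $\sum'$ denote summation over the cells with $\theta_A>0$. These cells have $q_A>0$. Put

$$b=1/\min\{\theta_w:\theta_w>0\},\qquad K=\sum_A|c_A|.$$

All constants implied by $O(\cdot)$ depend only on $b$ and $K$. In particular, they do not depend on $n$, $\lambda$, or $t$.

***Proposition 1:*** The bias satisfies

$$E\,\widehat{DI}^\lambda-DI(\theta)=C_1+\frac{C_2}{n}+O(n^{-2}), \tag{5}$$

where

$$C_1=DI(q)-DI(\theta),\qquad C_2=\frac{(1-\lambda)^2}{2}{\sum_A}'c_A\frac{\theta_A(1-\theta_A)}{q_A}. \tag{6}$$

*Remark 1:* The proof uses only the form (3), with $c_A$ constant on each partition. Both propositions therefore hold for any fixed real linear combination of marginal entropies, including a single entropy and mutual information. As a check, if $M=1$, $\lambda=0$, and $\theta$ is positive, then (6) gives the classical mutual information bias coefficient $C_2=(p-1)^2/2$.

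***Proposition 2:*** For $w$ with $\theta_w>0$, define

$$g(w)=\sum_{A\ni w}c_A\ln q_A,\qquad \sigma^2=(1-\lambda)^2\operatorname{Var}_\theta\, g(W). \tag{7}$$

For fixed $\theta$, $t$, and $\lambda$, as $n\to\infty$,

$$\sqrt n\,\big(\widehat{DI}^\lambda-DI(q)\big)\xrightarrow{\ d\ }N(0,\sigma^2), \tag{8}$$

where $N(0,0)$ is the point mass at zero. Moreover, $\operatorname{Var}\widehat{DI}^\lambda=\sigma^2/n+O(n^{-2})$, and (4) holds.

*Remark 2:* To recover the matrix form of [3], restrict coordinates to the support of $\theta$. Let $\Sigma=\operatorname{diag}(\theta)-\theta\theta'$, and let $T$ be the row vector with entries

$$T_w=\frac{\partial DI(q)}{\partial\theta_w}=(1-\lambda)\Big(g(w)+\sum_{A\ni w}c_A\Big).$$

The last sum does not depend on $w$, because $w$ lies in exactly one cell of each partition. Thus $T\Sigma T'=\operatorname{Var}_\theta T_W=\sigma^2$. The proof does not use this remark.

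## APPENDIX B
## DERIVATION OF THE BIAS AND VARIANCE

Put $\Delta=DI(\hat q)-DI(q)$. A cell with $\theta_A=0$ has $\hat q_A=q_A$ almost surely and contributes nothing to $\Delta$. We consider only the other cells.

*Relative errors:* Define

$$U_A=\frac{\hat q_A-q_A}{q_A}=\frac1n\sum_{i=1}^n\frac{1-\lambda}{q_A}\big(\mathbf 1\{W_i\in A\}-\theta_A\big). \tag{9}$$

Clearly $U_A\ge-1$. The summands are i.i.d. and centered. Since $q_A\ge(1-\lambda)\theta_A$, they are at most $b$ in absolute value.

When a product of such averages is multiplied out, any term in which some index $i$ occurs exactly once has mean zero, by independence. For two or three factors at most $n$ terms remain, and for four factors at most $3n^2$ remain. Hence, for all cells $A$ and $B$, equal or not,

$$EU_A^2\le\frac{b^2}{n},\qquad |E\,U_AU_B^2|\le\frac{b^3}{n^2},\qquad EU_A^4\le\frac{3b^4}{n^2}. \tag{10}$$

Let $\rho=\sum'_A|c_A||U_A|$. Then $\rho\le Kb$. By (10) and the triangle inequality in $L^2$ and $L^4$, we have $E\rho^2=O(n^{-1})$ and $E\rho^4=O(n^{-2})$.

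*A scalar inequality:* For every $u\ge-1$,

$$(1+u)\ln(1+u)=u+\frac{u^2}{2}-\frac{u^3}{6}+r(u),\qquad 0\le r(u)\le\frac{u^4}{3}. \tag{11}$$

Indeed, the left side has fourth derivative $2(1+u)^{-3}$. For $u>-1$, Taylor's formula gives

$$r(u)=\frac{u^4}{3}\int_0^1\Big(\frac{1-s}{1+su}\Big)^3ds,$$

and $0\le1-s\le1+su$. The case $u=-1$ follows by continuity.

*The error identity:* Since $\hat q_A=q_A(1+U_A)$,

$$\hat q_A\ln\hat q_A-q_A\ln q_A=(q_A\ln q_A)\,U_A+q_A(1+U_A)\ln(1+U_A).$$

Insert (11), multiply by $c_A$, and sum over the cells. The terms $q_AU_A=\hat q_A-q_A$ add to zero within each partition, which leaves

$$\Delta=L+Q+R, \tag{12}$$

where

$$\begin{aligned}
L&={\sum_A}'c_A(q_A\ln q_A)\,U_A=\frac{1-\lambda}{n}\sum_{i=1}^n\big(g(W_i)-Eg(W)\big),\\
Q&=\frac12{\sum_A}'c_Aq_AU_A^2,\\
R&={\sum_A}'c_Aq_A\Big(r(U_A)-\frac{U_A^3}{6}\Big).
\end{aligned}$$

The second expression for $L$ follows from (7) and (9). Because $q_A\le1$, $|q_A\ln q_A|\le1$, and $|U_A|\le b$, we have the pointwise bounds

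$$L=O(\rho),\qquad Q=O(\rho^2),\qquad R=O(\rho^3). \tag{13}$$

For DI these use $|c_A|=1$. For the general combinations of Remark 1, the implied constants may also depend on the weights.

***Proof of Proposition 1:*** We have $EL=0$. By (9),

$$EU_A^2=\frac{(1-\lambda)^2\theta_A(1-\theta_A)}{nq_A^2},$$

so $EQ=C_2/n$. By (10) and (11), $ER=O(n^{-2})$. Therefore

$$E\Delta=C_2/n+O(n^{-2}). \tag{14}$$

Since $\widehat{DI}^\lambda-DI(\theta)=C_1+\Delta$, this proves (5). ∎

***Proof of Proposition 2:*** The variable $L$ is the average of $n$ bounded, centered i.i.d. variables of variance $\sigma^2$. The classical central limit theorem gives $\sqrt n\,L\to N(0,\sigma^2)$ in distribution. By (13) and the boundedness of $\rho$,

$$\sqrt n\,E|\Delta-L|=O(\sqrt n\,E\rho^2)\to0.$$

Adding a term that tends to zero in probability does not change a limit in distribution, so (8) follows.

Next, square (12). By (13) and the boundedness of $\rho$,

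$$\Delta^2=L^2+2LQ+O(\rho^4).$$

Here $EL^2=\sigma^2/n$. The product $LQ$ is a linear combination of the variables $U_AU_B^2$ with bounded coefficients, so $E(LQ)=O(n^{-2})$ by (10). Hence

$$E\Delta^2=\sigma^2/n+O(n^{-2}). \tag{15}$$

Finally, $|C_1|\le K$ by (3), and $|C_2|\le K/2$ because $(1-\lambda)\theta_A\le q_A$. Substituting (14) and (15) into

$$\operatorname{Var}\widehat{DI}^\lambda=E\Delta^2-(E\Delta)^2,\qquad MSE(\lambda)=C_1^2+2C_1E\Delta+E\Delta^2$$

gives the variance expansion and (4). ∎
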